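# The Optimal Admission Boundary of Large Cognitive Cloud Data Centers Across Time Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batch tasks are admitted to a cloud data center with $C$ virtual machines (VMs), where online tasks preempt them at a cost. We locate the optimal admission policy in the Markov model of Ni, Zhang and Li as $C\to\infty$. We assume that online tasks need a fraction of the capacity, that batch demand exceeds the remainder by a constant factor, and that costs and discounting lie in specified ranges. The ratio of batch to online service times may be anything from a constant to a power of $C$. Except at very unlikely online loads, the optimal decision compares the number of idle VMs with an explicit function, up to a relative error $O(\log\log C/\log C)$. For linear holding costs we also obtain the leading term of the optimal average loss and an explicit policy that attains it. As batch tasks become longer, the optimal reserve grows from order $\log C$ to order $\sqrt{C\log C}$. At the crossover, trunk reservation and static partitioning both have a loss that exceeds the optimum by a constant factor.

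## I. Introduction

A cloud data center (DC) raises its utilization by running batch tasks on the VMs that online services leave idle. When the online load rises, some batch tasks must be interrupted. The provider therefore has to decide how many VMs to keep idle. Batch tasks are usually much longer than online tasks, so closing admission frees capacity only slowly.

Ni, Zhang and Li [1] formulated this decision as a Markov decision process. They proposed a control limit policy and singled out the value of the limit as the practical difficulty. They gave bounds for it and estimated it with a neural network. Their bounds involve neither the online load nor the interruption cost.

More is known when service rates are equal or fixed. Trunk reservation, which admits a task when the number of idle servers exceeds a constant, is optimal in loss systems with a common service rate [2], also with preemption [3]. Morrison [4] studied its optimal level on an overloaded link. Xie, Gurvich and Küçükyavuz [5] proved that the optimal loss in overloaded networks is logarithmic in the capacity, and Bray [6] traced this loss to uncertainty about the future. These results keep the service rates fixed as the system grows. In measurement-based admission control, Grossglauser and Tse [7] identified a critical time scale, the flow duration divided by the square root of the system size, and designed a controller around it. They did not locate the optimal policy of a decision process.

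We address three questions in the model of [1]:

1. Where is the boundary of the optimal policy?
2. How much reward is unavoidably lost?
3. Are the classical simple policies good enough?

Measure time in mean online service times. Let $i$ be the number of online tasks, $m$ their offered load and $b$ the number of VMs each uses. Let $R$ be the batch reward and $r$ the interruption cost. The answers are expressed through

$$H(i)=\max_{t\ge0}\left\{b\sqrt{2m(1-e^{-2t})\log\frac{rC(1+t)}{R}}-\tilde\nu t-b(i-m)(1-e^{-t})\right\}.\tag{1}$$

Here $\tilde\nu$, defined in (2), is an effective rate at which batch tasks release VMs.

The contributions below hold for large $C$ under assumptions (A1)–(A4). These require an online load below capacity, excess batch demand, moderate holding costs and discounting, and service time and cost ratios between a constant and a power of $C$.

1. When $|i-m|\le\sqrt m\log(rC/R)$, the optimal policy admits if the number of idle VMs is slightly above $H(i)$ and rejects if it is slightly below. The undecided band has relative width $O(\log\log C/\log C)$, uniformly in the service time ratio (Theorem 1). No convexity is assumed.
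2. With linear holding costs, the optimal average loss is asymptotically the profit of $H(m)$ VMs, and an explicit policy attains it (Theorem 2).
3. Suppose also that the service time ratio is of order $\sqrt{C/\log C}$. Then every straight boundary from static partitioning to trunk reservation, apart from one intermediate slope, is suboptimal by a constant factor (Theorem 3).

Maximizing over a time horizon, as in (1), is familiar from many-sources large deviations [8]. Following one marginal task is related to the dual approach of Xu and Shanthikumar [9]. We combine these ideas with a comparison principle that replaces concavity of the value function.

## II. Model Description and Analysis

### A. The Cognitive DC Model

We use the model of [1], with the time unit chosen so that $b\mu_1=1$.

1. There are $C=bN$ VMs. The state $(i,n)$ counts the online and batch tasks present.
2. Online tasks arrive in a Poisson stream of rate $m=\lambda_1$. Each holds $b$ VMs for an exponential time of mean 1. They preempt batch tasks and are lost only when $i=N$.
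3. Batch tasks arrive in a Poisson stream of rate $\lambda=\lambda_2$. Each needs one VM for an exponential time of rate $\varepsilon=\mu_2$. Admitted tasks without a VM wait in an unlimited buffer.
4. An admission earns $R$ and an interruption costs $r$. Holding costs accrue at rate $f(i,n)$, and the discount rate is $\alpha$.

**Table I. Derived quantities**

| Symbol | Meaning |
|---|---|
| $Z=C-bi-n$ | Idle VMs, or minus the number of waiting tasks |
| $s=\min(n,C-bi)$ | Batch tasks in service |
| $M=C-bm,\quad \nu=\varepsilon M$ | Nominal leftover capacity and its batch service rate |
| $x=(i-m)/\sqrt m$ | Standardized online load |
| $L=\log(rC/R),\quad\kappa=13\log L$ | Risk level and its tolerance |
| $\ell=\min(1/\varepsilon,\sqrt C),\quad\tau=\ell/\nu$ | Space and time scales |

Write $\Delta v(i,n)=v(i,n+1)-v(i,n)$ and $\nabla v(i,n)=v(i,n-1)-v(i,n)$. Fix $b$ and $\eta\in(0,1/3)$. All other parameters may depend on $C$, subject to the following.

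- **(A1)** $\eta C\le bm\le(1-\eta)C$.
- **(A2)** $(1+\eta)\nu\le\lambda\le\nu/\eta$.
- **(A3)** $C^{-1/\eta}\le\varepsilon\le1/\eta$, $\;\eta\le r/R\le C^{1/\eta}$, and $0<\alpha\le\varepsilon/\eta$.
- **(A4)** $f$ has polynomial growth in $n$. Moreover $\Delta f\ge(\alpha+\eta\varepsilon)R$ everywhere, and $\Delta f\le(\alpha+(1-\eta)\varepsilon)R$ for $n\le C$.

Assumption (A4) says that waiting is costly and that a task served without delay or interruption is profitable.

The letters $c$ and $K$ denote positive constants that depend only on $b$ and $\eta$ and may change between lines. All estimates are uniform under (A1)–(A4), and $C$ is sufficiently large. A quantity is *negligible* if it is $O(C^{-j})$ for every $j$. In all proofs and lemmas we scale the costs so that $R=1$. Then

$$L\asymp\log C,\qquad rme^{-L}\asymp1,\qquad \varepsilon\tau\asymp\ell/C,\qquad\min(\tau,1)\asymp\ell^2/C.$$

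Let $\theta$ be the positive root of

$$g(\vartheta)=m(e^{b\vartheta}+e^{-b\vartheta}-2)-\nu(1-e^{-\vartheta}),\qquad\text{and put }\tilde\nu=b^2m\theta.\tag{2}$$

Since $g(0)=0$, $g'(0)=-\nu$ and $g''\ge2b^2m$, the root is unique and at most $K\varepsilon$. Taylor expansion gives $\theta\asymp\varepsilon$, $\tilde\nu\asymp\nu$ and $\tilde\nu=\nu(1+O(\varepsilon))$.

### B. The Decision Process and Its Marginal Equation

The online load has generator
$$Qv(i)=m1_{i<N}[v(i+1)-v(i)]+i[v(i-1)-v(i)].$$
An online arrival interrupts $C_v=s(i,n)-s(i+1,n)$ tasks if $i<N$, and $C_v=0$ if $i=N$. The optimal discounted reward $X$ satisfies [1], [10]

$$\alpha X=-f-rmC_v+QX+\varepsilon s\nabla X+\lambda(R+\Delta X)^+.\tag{3}$$

Put $W=R+\Delta X$. Admission is the unique optimal action where $W>0$, and rejection where $W<0$.

Let $\mathcal E=\{1\le Z\le b\}$. Then $\Delta s=1_{Z\ge1}$ and $\Delta C_v=1_{\mathcal E}$. Applying $\Delta$ to (3) gives $\mathcal NW=0$, where

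$$\mathcal Nv=\mathcal Gv+\lambda\Delta(v^+)+\phi,\qquad\mathcal Gv=Qv+\varepsilon s\nabla v-kv,\tag{4}$$

$k=\alpha+\varepsilon1_{Z\ge1}$, and $\phi=kR-\Delta f-rm1_{\mathcal E}$. Put $w=rm1_{\mathcal E}+\varepsilon1_{Z\le0}$. By (A4),

$$\phi\le\varepsilon1_{Z\ge1}-\eta\varepsilon-rm1_{\mathcal E}\ \text{ everywhere},\qquad\phi\ge\eta\varepsilon-w\ \text{ for }n\le C.\tag{5}$$

**Lemma 1.**

(a) If $v$ has polynomial growth and $\mathcal Nv\le0$ everywhere, then $W\le v$.

(b) If $\mathcal Nv\ge0$ for $n\le C$ and $v(\cdot,C+1)\le0$, then $W\ge v$ for $n\le C$.

*Proof.* Uniformize (3) at rate $q_0=m+N+\varepsilon(C+1)+\lambda$. One step of value iteration acts on $R+\Delta X$ by the map $v\mapsto v+\mathcal Nv/(\alpha+q_0)$, which preserves order.

Start from the terminal reward $\sum_{j<n}(v(i,j)-R)$, extending $v$ by zero beyond $C+1$ in part (b). The iterates converge pointwise to $W$, because rewards grow polynomially, $n$ rises by at most one per step, and discounting is geometric.

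In (a), all iterates are at most $v$ by induction. In (b), the update on $\{n\le C\}$ uses level $C+1$ only through a positive part, which is at least $0=v^+(\cdot,C+1)$. Hence all iterates are at least $v$ on $\{n\le C\}$. ∎

**Remark 1.** The function $C_v$ is in general not convex in $n$, and the concavity argument in [1] is written for states with all VMs busy. We neither use nor prove an exact control limit structure. Under (A4), the condition for the lower bound in [1, Theorem 2] never holds, and the condition for the upper bound fails for every $n\le C$. Remark 2 of [1] infers from the first fact that no batch task is admitted. Theorem 1 below shows that this inference is incorrect.

## III. The Optimal Admission Boundary

### A. The Boundary Function and Overflow Estimates

Put
$$y=1-e^{-t},\qquad\sigma_t^2=b^2my(2-y),\qquad D_t=\tilde\nu t+b(i-m)y.$$
Then (1) reads $H(i)=\max_t\{z_t\sigma_t-D_t\}$, with $z_t^2=2(L+\log(1+t))$. Define $H_\pm(i)$ by replacing $L$ with $L\pm\kappa$ in $z_t$.

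**Lemma 2.** Let $|x|\le L$. Let $H_\bullet$ be any of $H_-,H,H_+$, with maximizer $t^*$. Then

$$H_\bullet\ge c\ell,\qquad H_\bullet+\tilde\nu t^*\le2L\sigma_{t^*}\le KL^2\ell,\qquad H_\pm=H\,(1+O(\kappa/L)).\tag{6}$$

If $\varepsilon\ge C^{-1/4}$, then $\theta H_\pm=L\pm\kappa+o(1)$.

*Proof.* We have $\sigma_t^2\asymp C\min(t,1)$ and $D_t\le KLCt/\ell$. Taking $t=c_0\ell^2/(CL)$ with $c_0$ small gives the first bound.

Since $|b(i-m)y|\le L\sigma_t$, we have $H_\bullet+\tilde\nu t^*\le(z_{t^*}+L)\sigma_{t^*}$. This forces $t^*\le C^K$, so $z_{t^*}\asymp\sqrt L$ and the right side is at most $2L\sigma_{t^*}$. Then $\sigma_{t^*}^2\le KCt^*\le KL\sigma_{t^*}/\varepsilon$. Together with $\sigma_{t^*}\le K\sqrt C$, this gives $\sigma_{t^*}\le KL\ell$.

As functions of $y$, $\sigma^2$ is concave, $D$ is convex, and both vanish at 0. Also $D_{t^*}\le z_{t^*}\sigma_{t^*}$. Dividing the maximizing $y$ by a large constant $A$ gives
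$$H_+\ge(A^{-1/2}-K/A)\sqrt L\,\sigma_{t^*}\ge c\sqrt L\,\sigma_{t^*}.$$
Evaluating $H_-$ at the maximizer of $H_+$ now yields $H_+-H_-\le K\kappa\sigma_{t^*}/\sqrt L\le K(\kappa/L)H_+$.

If $\varepsilon\ge C^{-1/4}$, only times $t\le KL^2C^{-1/2}$ matter. Up to relative errors $O(LC^{-1/4})$, the two terms of the objective are then $2b\sqrt{mt(L\pm\kappa)}$ and $\tilde\nu t$. The maximum of their difference is $(L\pm\kappa)/\theta$. ∎

We next localize the online load. For $i<N$, with $\iota=m^{-1/2}$,
$$Q\cosh x=(m+i)(\cosh\iota-1)\cosh x-(i-m)\sinh\iota\,\sinh x.$$
At $i=N$ the right side is an upper bound. Hence

$$Q\cosh x\le K-\cosh x.\tag{7}$$

By optional stopping, $|x|$ has negligible probability of moving from $[0,L]$ to beyond $L^2/4$ within time $C^K$. The same holds for moving from $[0,L^2/4]$ to beyond $L^2$.

Call a state *good* if $|x|\le L^2$, and put $\psi=e^{-L^2/2}\cosh x$. Then $\psi$ is negligible for $|x|\le L^2/4$, and $(Q\psi)^+$ is negligible everywhere. Outside the good states, both $\psi$ and $-Q\psi$ exceed every fixed power of $C$.

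Let $\tilde I_t$ be an $M/M/\infty$ queue with arrival rate $m$ and service rate 1, started at $i$. Let $\Pi$ be an independent unit Poisson process. Define
$$\gamma_\pm=\nu\pm\varepsilon L^3\sqrt C,\qquad S_t^\pm=b(\tilde I_t-i)-\Pi(\gamma_\pm t).$$
In good states $i<N$ and $\varepsilon s\le\gamma_+$. Whatever tasks are admitted, we can therefore couple the system with $S^+$ so that

$$Z_t\le Z_0-S_t^+\quad\text{as long as the state remains good.}\tag{8}$$

Let $d=1/\theta$ if $\varepsilon\ge C^{-1/4}$, and $d=\ell/L^3$ otherwise. Thus $d\ge c$ and $c\ell/L^3\le d\le K\ell$. Put
$$F(z)=e^{-(z-b)^+/d},\qquad U(i,n)=\int_0^\infty \mathbb E\,F(Z-S_t^-)\,dt.$$

**Lemma 3.** The integrand of $U$ decays exponentially in $t$, and the following hold.

(a) In good states with $Z\ge L^3\sqrt C/2$, $U$ is negligible.

(b) If $|x|\le L$ and $Z\ge H_+(i)$, then $F(Z)\le Ke^{-L-\kappa}$ and $U\le KL^4e^{-L-\kappa}\ell^2/C$.

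(c) If $|x|\le L$ and $1\le Z\le H_-(i)$, then for some $t_0\le KL^2\tau$,
$$\mathbb P\Big(\sup_{t\le t_0}S_t^+\ge Z\Big)\ge cL^{-2}e^{-L+\kappa}.$$

*Proof.* See the Appendix.

### B. Two Comparison Functions

Let $\mathcal G_0$ denote $\mathcal G$ with $\alpha=0$. Put $\delta=c_1d/C$, with $c_1$ so small that

$$(\alpha+\varepsilon)\delta+\lambda(e^{1/d}-1)\delta\le\eta\varepsilon.\tag{9}$$

The first function bounds the congestion cost of one marginal task.

**Lemma 4.** There is a function $u\ge0$ such that

1. $\mathcal G_0u\le-w$ for $n\le C$;
2. $\Delta\min(u,\delta)\le(e^{1/d}-1)\delta$;
3. $u\ge\delta$ if $Z\le b$, and $u<\delta$ if $|x|\le L$ and $Z\ge H_+(i)$.

*Proof.* **Step 1: a crude bound.** Let
$$u_0=\frac{rm}{\varepsilon}+2\Big(n+1+\frac{\varepsilon}{2m}1_{i=N}\Big).$$
For $i<N$ we have $s+(n+1)1_{Z\ge1}\ge1$. For $i=N$ we use $N\ge m$. In both cases $\mathcal G_0u_0\le-rm1_{Z\ge1}-\varepsilon\le-w$.

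**Step 2: a sharp bound in good states.** For $i<N$,
$$QF=m[F(Z-b)+F(Z+b)-2F(Z)]+(i-m)[F(Z+b)-F(Z)].$$
The first bracket is zero for $Z\le0$, at most $-c/d$ on $\mathcal E$, and at most $KF/d^2$ for $Z>b$. The second has absolute value at most $bF/d$. Since $\nabla F\le0$ and $d\le K\sqrt m$, in good states
$$\mathcal G_0F\le-c(m/d)1_{\mathcal E}+KL^2mF/d^2.$$

The backward equation gives $QU+\gamma_-\nabla U=-F$ for $i<N$. Also $-U\le\nabla U\le0$. So $\mathcal G_0U\le-F$ when $\varepsilon s\ge\gamma_-$. A good state with $\varepsilon s<\gamma_-$ has $n<M-L^3\sqrt C$, and hence $Z\ge L^3\sqrt C/2$. There $\mathcal G_0U\le-F+\gamma_-U$, and the last term is negligible by Lemma 3(a).

Choose $K_1$ large, then $K_2$ large, and put
$$u_1=\delta/2+\psi+K_1rd\,F(Z)+K_2L^2(rm/d)\,U.$$
In good states,
$$\mathcal G_0u_1\le-rm1_{\mathcal E}-(rm/d)F-\tfrac12\varepsilon\delta1_{Z\ge1}+\text{negligible}\le-w,$$
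because $F=1$ for $Z\le0$ and $rm/d\ge c\sqrt C$.

**Step 3: combination.** Let $u=\min(u_0,u_1)$. If $n\le C$ and $u_1\le u_0$, then $\psi\le C^K$, so the state is good. At any state, $\mathcal G_0u\le\mathcal G_0u_j$ for the index $j$ that attains the minimum. This proves property 1.

Property 2 follows from $u_0\ge\delta$ and $u_1(i,n+1)\le e^{1/d}u_1(i,n)$.

If $Z\le b$, then $u_1\ge K_1rd\ge\delta$. If $|x|\le L$ and $Z\ge H_+(i)$, Lemma 3(b) gives
$$u_1\le\delta/2+\psi+KL^{12}e^{-\kappa}d/C<\delta.$$
This proves property 3. ∎

The second function bounds the gain from one marginal task. For any function $\xi(i,n)\in[0,1]$, let
$$\mathcal A_\xi=Q+\varepsilon s\nabla+\lambda\xi\Delta.$$

**Lemma 5.** There is a function $V\ge0$ such that $W\le\min(1,V)$, $\mathcal A_\xi V\le K\varepsilon$ for every $\xi$, and
$$V\le K(Z^++L^5\ell)/C\qquad\text{for }|x|\le L^2/4.$$

*Proof.* Since $\mathcal N1=-\Delta f-rm1_{\mathcal E}\le0$, Lemma 1(a) gives $W\le1$.

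Let $Y=Z$ if $\varepsilon\ge L^3/\sqrt C$, and $Y=M+bL^2\sqrt m-n$ otherwise. In good states $Z\le Y\le Z+KL^5\ell$. Let $\Gamma$ vanish on $(-\infty,-L\ell]$, with derivative rising linearly to 1 at 0 and equal to 1 afterwards. Put
$$V=\frac{4}{\eta^2C}\Gamma(Y)+\psi.$$
The stated bound on $V$ follows from $\Gamma(Y)\le Y^++L\ell$.

In good states, the drift of $Y$ under $\mathcal A_\xi$ is at most $\nu(1+o(1))-\lambda\xi$. The sum of its squared jumps, weighted by their rates, is at most $K\nu\ell$ for either definition of $Y$. Taylor's formula and (A2) give
$$\mathcal A_\xi V\le K\varepsilon,\qquad\mathcal A_1V\le-2\varepsilon\Gamma'(Y)+K\varepsilon/L.$$
Here $\Gamma'(Y)=1$ when $Z\ge1$. By (5), $\mathcal NV\le\mathcal A_1V+\phi\le0$.

In the other states, $Q\psi$ dominates the $O(1)$ contribution of $\Gamma$ and the bound $\phi\le\varepsilon$. So $\mathcal A_\xi V\le0$ and $\mathcal NV\le0$ there. Lemma 1(a) gives $W\le V$. ∎

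### C. Optimal Result

**Theorem 1.** Assume (A1)–(A4) and $C\ge C_0(b,\eta)$. In every state with $|i-m|\le L\sqrt m$, the unique optimal action for an arriving batch task is

$$\begin{cases}\text{admit},&\text{if }C-bi-n\ge H_+(i),\\ \text{reject},&\text{if }C-bi-n\le H_-(i).\end{cases}$$

Both $H_+(i)$ and $H_-(i)$ equal $H(i)\,(1+O(\log\log C/\log C))$, with a constant that depends only on $b$ and $\eta$.

*Proof.* The last claim is in Lemma 2.

**Step 1: admission.** Put $v=\delta-u$, so that $v^+=\delta-\min(u,\delta)$. By Lemma 4, (5) and (9), for $n\le C$,
$$\mathcal Nv\ge-k\delta+w-\lambda(e^{1/d}-1)\delta+\eta\varepsilon-w\ge0.$$
Also $v(\cdot,C+1)\le0$. Lemma 1(b) gives $W\ge\delta-u$, which is positive when $Z\ge H_+(i)$.

**Step 2: a representation of $W$.** The positive part is nondecreasing and 1-Lipschitz. Hence $\Delta(W^+)=\xi\Delta W$ for some $\xi(i,n)\in[0,1]$, and (4) becomes $\mathcal A_\xi W-kW+\phi=0$.

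Run the Markov chain $(I_t,n_t)$ with generator $\mathcal A_\xi$, and put $\Lambda_t=\exp(-\int_0^tk)$. For every bounded stopping time $T$,

$$W(i,n)=\mathbb E\Big[\int_0^T\Lambda_t\phi\,dt+\Lambda_TW(I_T,n_T)\Big].\tag{10}$$

For $t\le L^6\tau$ we have $\Lambda_t\ge1/2$, since $k\tau\le K\ell/C$. Let $\Theta_T$ be the time spent in $\mathcal E$ up to $T$. For deterministic $T\le L^6\tau$, (5) and Lemma 5 give

$$W(i,n)\le V(i,n)+K\varepsilon T-\tfrac12rm\,\mathbb E\Theta_T.\tag{11}$$

The remaining steps use nothing about $\xi$ except $0\le\xi\le1$.

**Step 3: time spent in $\mathcal E$.** We claim that from any state of $\mathcal E$ with $|x|\le L^2/4$,

$$\mathbb E\Theta_\tau\ge cL^{-4}\ell/C.\tag{12}$$

If $\ell\le L^4$, the first holding time suffices, because the total jump rate is at most $KC$ and $\tau\ge c/C$.

Otherwise let $d_1=\ell/L^3\ge L$, $j=\lceil Z/b\rceil-1$ and $\chi=e^{-|j|/d_1}$. The integer $j$ vanishes exactly on $\mathcal E$. Online events change it by one and batch events by at most one. In good states with $j\ne0$,
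$$\mathcal A_\xi\chi\ge\Big[\frac m{d_1^2}-\frac{K(L^2\sqrt m+\nu)}{d_1}\Big]\chi\ge\frac{m}{2d_1^2}\chi.$$
On $\mathcal E$ we have $\mathcal A_\xi\chi\ge-Km/d_1$. Therefore $e^{-mt/(2d_1^2)}\chi+K(m/d_1)\Theta_t$ is a submartingale until the chain leaves the good states. Stopping at that time or at $\tau$ gives
$$1\le e^{-cL^6}+\text{negligible}+K(m/d_1)\,\mathbb E\Theta_\tau.$$
This proves (12). By (11) with $T=\tau$, and since $rm\ge cC$, we also have $W<0$ at all these states.

**Step 4: rejection when $1\le Z\le H_-(i)$.** Downward jumps of $Z$ are at most $b$, so the chain cannot reach $Z\le0$ without visiting $\mathcal E$. By (7), (8) and Lemma 3(c), with probability at least $cL^{-2}e^{-L+\kappa}$ it visits $\mathcal E$ by time $t_0$ at a state with $|x|\le L^2/4$.

Apply the strong Markov property, (12), and (11) with $T=t_0+\tau$. Since $Z\le KL^2\ell$, $rme^{-L}\asymp1$ and $e^\kappa=L^{13}$,
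$$W(i,n)\le\frac\ell C\big(KL^5-cL^{-6}e^\kappa\big)<0.$$

**Step 5: rejection when $Z\le0$.** Let $T$ be the first time that $|x|>L^2/4$ or $Z\ge1$, capped at $L^6\tau$. Before $T$ we have $\phi\le-\eta\varepsilon$. There are three possibilities at time $T$.

- If $|x|>L^2/4$, then $W\le1$, and this event has negligible probability.
- Otherwise, if $Z\ge1$, the state lies in $\mathcal E$ and $W<0$ by Step 3.
- Otherwise $T=L^6\tau$ and $W\le KL^5\ell/C\le\eta\varepsilon T/4$.

Thus (10) gives $W(i,n)\le-\eta\varepsilon\,\mathbb ET/4+\text{negligible}$. This is negative because $\mathbb ET\ge c/C$. ∎

**Remark 2.** The stationary online load is a Poisson variable truncated at $N$. The states excluded from Theorem 1 therefore have negligible probability. Within (A1)–(A4), the boundary does not depend on $f$, $\alpha$ or $\lambda$ to the stated accuracy.

## IV. Bound Analysis for the Optimal Reward

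In this section the criterion is the long-run average reward, taken as a lower limit from the empty state. We keep (A1)–(A3), apart from the condition on $\alpha$, and assume

$$f(i,n)=f_1(i)+hn,\qquad2\eta\varepsilon R\le h\le(1-\eta)\varepsilon R.\tag{13}$$

A VM serving batch work earns the net rate $p=\varepsilon R-h$. Using every leftover VM with no waiting or interruption would earn $\mathbb E[p(C-bI)-f_1(I)]$, where $I$ is the stationary online load. The *loss* of a policy is this benchmark minus its average reward.

Under a stationary policy with bounded $n$, the admission rate is $\varepsilon\,\mathbb Es$. Since $s=C-bI-Z^+$ and $n=C-bI-Z$,

$$\text{loss}=p\,\mathbb EZ^++h\,\mathbb EZ^-+rm\,\mathbb EC_v=p\,\mathbb EZ+\mathbb E[\varepsilon RZ^-+rmC_v].\tag{14}$$

Put $\bar H=H(m)$. From $z_{t^*}\asymp\sqrt L$ and $\sigma_t^2\asymp C\min(t,1)$ we get $\bar H\asymp\min(L/\varepsilon,\sqrt{CL})$.

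**Theorem 2.** Under (A1)–(A3) and (13), the minimum loss over all policies is
$$p\bar H\,\big(1+O(1/\sqrt{\log C})\big).$$
The same expression is the loss of the policy $\hat\pi$ that admits exactly when $|x|\le L$ and $Z\ge H_+(i)$.

*Proof.* **Step 1: an average optimal policy.** For $\alpha\le\eta\varepsilon/2$, (A4) holds. The function $v=1-\min(2,\eta n/(4C))$ satisfies $\mathcal Nv\le\eta\varepsilon/2+2\alpha-h\le0$. So every discounted optimal policy rejects when $n>4C/\eta$.

There are finitely many deterministic stationary policies with this property. One of them, $\pi^*$, is therefore optimal along a sequence $\alpha\downarrow0$. The average reward of any policy is at most $\liminf_{\alpha\downarrow0}\alpha X(0,0)$ by the Abelian inequality, so $\pi^*$ is average optimal. Both $\pi^*$ and $\hat\pi$ take the actions stated in Theorem 1.

**Step 2: the mean of $Z$.** We show that $\mathbb EZ=\bar H(1+O(L^{-1/2}))$ under both policies. Choose a constant $A$ such that $\mathbb P(|x|>A\sqrt L)\le\nu/C^2$ in stationarity. Choose a larger constant $A'$, and consider states with $|x|\le A\sqrt L$.

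*Case 1: $\nu\ge A'\sqrt{CL}$.* Put $Y=Z-\bar H$. For large $A'$ we have $b|i-m|\le\min(\eta\nu/4,\tilde\nu/2)$, so $D_t\ge\tilde\nu t/2$. The maximizers for $H(i)$ and $\bar H$ are then at most $KCL/\nu^2\le K\bar H/\nu$. Hence $|H(i)-\bar H|\le K|x|\bar H/\sqrt L$.

*Case 2: $\nu<A'\sqrt{CL}$.* Put $Y=M-n-\bar H$. Here $\bar H\asymp\sqrt{CL}$. Both $|H(i)-\bar H|$ and $|Z-\bar H-Y|$ are at most $b|i-m|\le K|x|\bar H/\sqrt L$.

In either case let $B=K(1+|x|)\bar H/\sqrt L$. The policy admits when $Y>B$, and the drift of $Y$ is then at most $-\eta\nu/2$. It rejects when $Y<-B$. Then $s=M-o(C)$, and the drift is at least $\eta\nu/2$.

The squared jumps of $Y$ contribute at most $KC$ in Case 1 and $K\nu$ in Case 2. Both are $O(\nu B)$. So the generator applied to $Y^2$ is at most $-\eta\nu|Y|+K\nu B$ when $|x|\le A\sqrt L$. Elsewhere it is at most $KC^2$, because $|Y|\le KC$. Its stationary mean is zero and $\mathbb E|x|\le K$. Thus $\mathbb E|Y|\le K\bar H/\sqrt L$, which proves the claim.

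By (14), the loss of $\pi^*$ is at least $p\bar H(1-KL^{-1/2})$.

**Step 3: congestion under $\hat\pi$.** Apply the generator of $\hat\pi$ to $\sum_{j<n}u(i,j)$. By the differencing that led to (4), and by Lemma 4, the result is
$$\sum_{j<n}\mathcal G_0u(i,j)+\lambda u(i,n)1_{\text{admit}}\le-rmC_v-\varepsilon Z^-+\lambda\delta.$$
Taking stationary means bounds the last term of (14) by $\lambda\delta\le K\varepsilon d\le Kp\bar H/L$. With Step 2, this gives the matching upper bound. ∎

We now compare with straight boundaries. A *$\beta$-policy* admits exactly when $n+\beta bi$ is below a constant. Trunk reservation is the case $\beta=1$, and a static partition (a fixed cap on batch tasks) is the case $\beta=0$.

Let $\Sigma=b\sqrt{2mL}$, and suppose that $\nu/\Sigma\to a\in(0,\infty)$. Then $\tilde\nu\sim\nu$, the maximizer for $\bar H$ stays bounded, and

$$\bar H/\Sigma\to\Phi(a)=\max_{t\ge0}\big\{\sqrt{1-e^{-2t}}-at\big\}=y_a+a\log\beta_a,\tag{15}$$

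where $y_a=(\sqrt{a^2+4}-a)/2$ and $\beta_a=\sqrt{ay_a}\in(0,1)$. The maximum is at $t_a=-\log\beta_a$, where $\sqrt{1-e^{-2t_a}}=y_a$.

**Theorem 3.** Assume (A1)–(A3), (13) and $\nu/\Sigma\to a\in(0,\infty)$. For each fixed $\beta\in[0,1]$ with $\beta\ne\beta_a$,
$$\liminf_{C\to\infty}\frac{\text{infimum of the loss over }\beta\text{-policies}}{\text{minimum loss over all policies}}>1.$$

*Proof.* Constants may now depend on $a$ and $\beta$. Write the policy as "admit if $Y>0$", where $Y=M-n-\beta b(i-m)-q$. Under the natural coupling, raising $q$ lowers $n$. So $\mathbb EZ^+$ is nondecreasing in $q$ and $\mathbb EC_v$ is nonincreasing.

It suffices to find $\zeta\in(0,1)$ and $c'>0$ such that, at $q=\bar H+\zeta\Sigma$,

$$\mathbb EZ^+\ge q-o(\Sigma),\qquad\mathbb P(Z\le0,\ I<N)\ge e^{-(1-c')L}.\tag{16}$$

Indeed, every larger $q$ then loses at least $p(\bar H+\zeta\Sigma-o(\Sigma))$. Every smaller $q$ loses at least $ce^{c'L}$ through interruptions, whereas $p\bar H\asymp L$. Theorem 2 then gives the result.

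**Step 1: concentration of $Y$.** Let $\mathcal B=\{b|i-m|>\eta\nu/4\}$. Poisson tail bounds give $\mathbb E[(1+|I-m|/\nu)1_{\mathcal B}]\le Ke^{-c_2L}$. Outside $\mathcal B$, a nonzero $Y$ drifts toward zero at rate at least $\eta\nu/2$.

Fix $\zeta'>0$, put $\vartheta=c_3L/\Sigma$, and let $\varphi'(z)=e^{\vartheta\min(z,\zeta'\Sigma)}$. In the generator applied to $\varphi(Y)$, the second-order terms are at most $KC\vartheta\varphi'(Y)$. For small $c_3$, independent of $\zeta$ and $\zeta'$, this is at most $\eta\nu\varphi'(Y)/4$. The generator is therefore at most

- $-\eta\nu\varphi'(Y)/4$ outside $\mathcal B$ when $Y>0$;
- $K\nu$ outside $\mathcal B$ when $Y\le0$;
- $K(\nu+|i-m|)e^{c_3\zeta'L}$ on $\mathcal B$.

Take stationary means, and repeat the argument for $-Y$. This gives

$$\mathbb P(|Y|\ge\zeta'\Sigma)\le Ke^{-c_3\zeta'L}+Ke^{-c_2L}.\tag{17}$$

Since $Z=Y+q-(1-\beta)b(i-m)$, the first part of (16) follows.

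**Step 2: a likely route to overflow.** Take a small $\omega$ with the sign of $\beta_a-\beta$ and with $\omega^2<c_2$. Set $\zeta=2\omega^2/c_3$. By Stirling's formula and (17), the event
$$|x-\omega\sqrt{2L}|\le1,\qquad Y<\zeta\Sigma$$
has stationary probability $e^{-(\omega^2+o(1))L}$.

From such a state, (15) and the moments (18) in the Appendix give
$$Z-\mathbb ES^+_{t_a}\le\big(y_a+2\zeta-(\beta_a-\beta)\omega+o(1)\big)\Sigma,\qquad\operatorname{Var}S^+_{t_a}\sim\frac{y_a^2\Sigma^2}{2L}.$$
By stationarity, (8) and the tail estimate (20),
$$-\frac1L\log\mathbb P(Z\le0,\ I<N)\le\omega^2+\Big(1-\frac{(\beta_a-\beta)\omega-2\zeta}{y_a}\Big)^2+o(1).$$
The right side is $1-2|\beta_a-\beta||\omega|/y_a+O(\omega^2)+o(1)$. It is bounded away from 1 from below for a small fixed $\omega$, which proves (16). ∎

## V. Numerical Analysis

Table II evaluates $\bar H$ for fixed $r/R$ and fixed $\rho=bm/C$. In the first two rows the maximizing time tends to zero, so $\bar H\sim L/\theta$ as in Lemma 2. The third row is (15). In the last row, $t=\sqrt CL^{1/4}/\nu$ gives the lower estimate and $t^*\le K\sqrt{CL}/\nu$ gives the upper one.

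**Table II. The optimal reserve**

| Service time ratio $1/\varepsilon$ | Asymptotic value of $\bar H$ |
|---|---|
| Constant | $\theta^{-1}\log C$ |
| $C^\gamma$, $\;0<\gamma<1/2$ | $\dfrac{b\rho}{1-\rho}\,C^\gamma\log C$ |
| Order $\sqrt{C/\log C}$, with $\nu/\Sigma\to a$ | $\Phi(a)\sqrt{2b\rho\,C\log C}$ |
| $C^\gamma$, $\;\gamma\ge1/2$ | $\sqrt{(1+2\gamma)\,b\rho\,C\log C}$ |

Table III evaluates (15). The slope $\beta_a$ moves from static partitioning at small $a$ to trunk reservation at large $a$. These are values of the limit formula, not simulations.

**Table III. The crossover**

| $a$ | 0.1 | 0.5 | 1 | 2 | 5 |
|---|---|---|---|---|---|
| $\Phi(a)$ | 0.834 | 0.546 | 0.377 | 0.226 | 0.098 |
| $\beta_a$ | 0.308 | 0.625 | 0.786 | 0.910 | 0.981 |

## VI. Conclusion and Discussion

Under (A1)–(A4), the optimal boundary of a large DC follows a forecasting rule. For each horizon, predict the change in online load, add a safety margin and subtract the VMs that batch tasks will release. The largest result is the reserve to keep. One formula covers the logarithmic regime, the square-root regime and the crossover, where neither classical policy is asymptotically optimal.

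The errors decay only logarithmically, and we make no claim for small systems such as the ten-VM example of [1]. The policy inside the band $H_-<Z<H_+$ is not determined. Critical loading and nonexponential service times are also outside the present results.

## Appendix: Verification of Lemma 3

We have $S_t^\pm=b\,\mathrm{Poi}(my)-b\,\mathrm{Bin}(i,y)-\mathrm{Poi}(\gamma_\pm t)$ in distribution, with independent terms. Hence

$$\mathbb ES_t^\pm=-\gamma_\pm t-b(i-m)y,\qquad\operatorname{Var}S_t^\pm=\sigma_t^2\big(1+O(|x|/\sqrt m)\big)+\gamma_\pm t.\tag{18}$$

Let $S$ be a sum of independent variables, each within $b$ of its mean, with total variance $\sigma^2$. For $\vartheta\ge0$,

$$\log\mathbb Ee^{\vartheta S}\le\vartheta\,\mathbb ES+\tfrac12\vartheta^2e^{b\vartheta}\sigma^2.\tag{19}$$

The Cramér–Feller theorem [11] gives, uniformly for $1\le z=o(\sigma^{1/3})$,

$$\mathbb P(S-\mathbb ES\ge z\sigma)\ge cz^{-1}e^{-z^2/2}.\tag{20}$$

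Both statements extend to Poisson terms by binomial approximation. For $0\le\vartheta\le1/d$ we also have

$$\mathbb EF(Z-S_t^-)\le K\exp\big(-\vartheta Z+\log\mathbb Ee^{\vartheta S_t^-}\big).\tag{21}$$

**Part (a).** Take $\vartheta=C^{-1/2}$. By (18) and (19), the bound (21) decays exponentially in $t$ at every state. At the states in (a), its exponent is at most $-L^3/2+KL^2-\vartheta\gamma_-t/2$. Integration proves the claim.

**Part (b), Case 1: $\varepsilon\ge C^{-1/4}$.** The bound on $F$ follows from Lemma 2. Using $\log(1+z)\le z$ in the binomial transform, and $y\le t$, gives
$$\log\mathbb Ee^{\vartheta S_t^-}\le t\big[g(\vartheta)+KL^3\sqrt C\,\vartheta\big].$$
Take $\vartheta=\theta(1-1/L)$. Since $g''\ge2b^2m$, we have $g(\vartheta)\le-\tilde\nu\vartheta/L$. As $\tilde\nu\ge cC^{3/4}$, the bracket is at most $-c/(L\tau)$. Also $\vartheta Z\ge L+\kappa-2$. Hence $U\le KL\tau e^{-L-\kappa}$, and here $\tau\asymp\ell^2/C$.

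**Part (b), Case 2: $\varepsilon<C^{-1/4}$.** Now $Z/d\ge cL^3$, so $F(Z)$ is negligible. Moreover $|\gamma_\pm-\tilde\nu|\le KC^{-1/4}\nu$ and $1/d\le L^3C^{-1/4}$. The exponent in (21) is therefore at most
$$-\vartheta(Z+D_t)+C^{-1/5}\vartheta\nu t+\tfrac12(1+C^{-1/5})\vartheta^2\sigma_t^2.$$
Let $z_t$ be the quantity defining $H_+$, so that $Z+D_t\ge z_t\sigma_t$. Recall that $D_t\ge\tilde\nu t-L\sigma_t$. For $t\le L^4\tau$, the middle term is $o(1)$ and $z_t\le K\sqrt L$.

- If $t\le L^4\tau$ and $z_t\le\sigma_t/d$, take $\vartheta=z_t/\sigma_t$. The integrand is at most $Ke^{-L-\kappa}/(1+t)$.
- If $t\le L^4\tau$ and $z_t>\sigma_t/d$, take $\vartheta=1/d$. The exponent is at most $-cL^3+KL^{3/2}$.
- If $t=v\tau$ with $v>L^4$, then $\sigma_t^2\le K\ell^2v$. Take $\vartheta=c_0/\ell$ with $c_0$ small. The exponent is at most $-c_0v/2+Kc_0L\sqrt v+Kc_0^2v\le-c_0v/4$.

The last two ranges contribute negligible amounts. The first contributes at most
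$$Ke^{-L-\kappa}\log(1+L^4\tau)\le KL^4e^{-L-\kappa}\min(\tau,1),$$
which proves (b).

**Part (c), Case 1: $\varepsilon\ge C^{-1/4}$.** Let $S'$ be a compound Poisson process with jumps $b$, $-b$ and $-1$, at rates $m$, $m+L^2\sqrt m$ and $\gamma_+$. It can be coupled below $S^+$ while the online load is good.

Its cumulant is $g_1(\vartheta)=g(\vartheta)-O(L^3\sqrt C\,\vartheta)\le g(\vartheta)$, and $g_1''\ge2b^2m$. For $\vartheta\ge\theta$ we have $g(\vartheta)\ge b^2m\vartheta(\vartheta-\theta)$. So $g_1$ has a root $\theta_1\in[\theta,\theta(1+1/L)]$, and $g_1'(\theta_1)\ge b^2m\theta_1\ge\tilde\nu$.

Tilt the law by the martingale $e^{\theta_1S'_t}$. By Wald's identity, the mean passage time to level $Z$ is then at most $(Z+b)/\tilde\nu\le KL\tau$. Let $t_0$ be twice this bound. Passage by $t_0$ has tilted probability at least $1/2$. Its original probability is therefore at least $\frac12e^{-\theta_1(Z+b)}\ge ce^{-L+\kappa}$. The coupling fails by time $t_0$ with negligible probability.

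**Part (c), Case 2: $\varepsilon<C^{-1/4}$.** Let $t_0=t^*$ be a maximizer for $H_-$, and let $z=z_{t^*}$. By (6), $t^*\le KL^2\tau$, $\nu t^*\le KL\sigma_{t^*}$ and $\sigma_{t^*}\ge cC^{1/4}/L$.

Suppose first that $t^*\le2L$. By (18), $Z$ lies at most $z+O(LC^{-1/4})$ standard deviations above $\mathbb ES^+_{t^*}$. So (20) gives
$$\mathbb P(S^+_{t^*}\ge Z)\ge\frac{c\,e^{-L+\kappa}}{\sqrt L\,(1+t^*)}\ge cL^{-3/2}e^{-L+\kappa}.$$

Suppose now that $t^*>2L$. Then $Z+b(i-m)\le zb\sqrt m-\tilde\nu t^*+1$. By Chebyshev's inequality, $\Pi(\gamma_+t^*)\le\tilde\nu t^*+KLC^{1/4}$ with probability at least $1/2$. On this event, which is independent of $\tilde I$, it suffices that
$$\tilde I_t\ge m+(z+KLC^{-1/4})\sqrt m\quad\text{for some }t\le t^*.$$

The interval $[0,t^*]$ contains at least $t^*/(4L)$ disjoint windows of length $2L$. In each window, count the tasks that arrive during it and are still present at its end. These counts are lower bounds on $\tilde I$ at the ends of the windows. They are independent Poisson variables with mean $m(1-e^{-2L})=m-o(1)$.

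By (20), each count reaches the required level with probability at least $cL^{-1/2}e^{-L+\kappa}/(1+t^*)$. At least one does so with probability at least $cL^{-3/2}e^{-L+\kappa}$. This proves (c). ∎
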